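# A Short Analysis of Congestion-Aware Randomized Routing on Symmetric Road Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Rossi, Iglesias, Zhang, and Pavone proposed a polynomial-time randomized algorithm that routes and rebalances a fleet of autonomous vehicles. We give a short proof of both of its guarantees in their setting, a symmetric road network on which the linear relaxation is feasible. First, with probability at least $1-\alpha$, no link $e$ exceeds its capacity $c_e$ by more than a factor $1+\delta_e$, provided that every $\delta_e=\sqrt{3\ln(|\mathcal E|/\alpha)/c_e}$ is at most one. Second, for any positive nondecreasing link delays, the expected customer travel time is within an explicit factor of that of the relaxation. Feasibility of rebalancing follows from one formula, and both guarantees follow from one inequality, obtained by leaving out a single customer.**

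## I. Introduction

An autonomous mobility-on-demand (AMoD) fleet must carry its customers and also bring empty vehicles back to where trips begin. Both kinds of traffic share the same roads. A linear program (LP) can keep their sum within the road capacities, but its solution splits vehicles among routes. Rounding that solution can overload some links, so one wants to bound both the overload and the delay it causes.

*Literature review:* Rossi et al. [1] round the customer flows by the method of Raghavan and Thompson [2] and then route the empty vehicles. Their main result has two parts: a bound on capacity violations [1, Theorem 3.3] and an approximation factor for customer travel time [1, Theorem 3.7]. Both rest on the rebalancing theorem [3, Theorem 3.5], which is proved through partial flows and saturated cuts. The first part then uses a Chernoff bound and a union bound. The second passes through three lemmas. These transform the Chernoff bound into two auxiliary distributions, use independence of the loads on opposite links, and distinguish three cases.

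Our probabilistic tool is known. Leaving one term out of a sum of indicators is the basic step of Chen's Poisson approximation [4], and is a form of size biasing. Ghosh and Goldstein [5] used size biasing for concentration. The tail recursion and product bound in Lemma 3.3 are due to Arratia and Baxendale [6, Lemma 2.1 and Theorem 1.1]. Related analyses of rounding compare loads with Poisson variables when costs are convex [7], [8]; here delays are only monotone. Reversing a flow and cancelling opposite traffic, as in Lemma 3.1, is a standard network flow device.

*Statement of contributions:* We prove both parts of the main result of [1], for the same algorithm and under the same hypotheses. An explicit flow replaces the rebalancing theorem. One leave-one-out inequality, applied to a link and its opposite together, replaces the Chernoff bound, the auxiliary distributions, the independence argument, and the case analysis. The union bound is kept. The proof cites only textbook facts about linear programs and flows, which the algorithm itself needs.

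The statements in [1] assert that a computable per-link factor exists, and a proof sketch there proposes a formula for it. As a supplement, we show that this formula is valid when it is evaluated with the link's own delay function, and that it can fail otherwise. This supplement cites a theorem of Hoeffding and is not used in the main proof.

*Organization:* Section II sets up the model. Section III recalls the algorithm and contains the whole proof of its guarantees. Section IV examines the formula from [1], and Section V concludes.

## II. Model Description and Problem Formulation

### A. Congestion model

Each road link $e$ has an integer capacity $c_e\ge0$ and a free-flow travel time $t_e>0$. Routes are computed from these data. They are evaluated with a nondecreasing delay function $\tau_e:[0,\infty)\to(0,\infty)$, which gives the travel time on $e$ as a function of its total load. An example is the Bureau of Public Roads (BPR) function $\tau_e(x)=t_e(1+0.15(x/c_e)^4)$.

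### B. Network flow model

The roads form a directed graph $(\mathcal V,\mathcal E)$. As in [1], the network is *symmetric*: for each link $e=(u,v)$, the opposite link $\bar e=(v,u)$ exists and $c_{\bar e}=c_e$. Travel times need not be symmetric.

There are $N$ customers, each with unit demand. Customer $m$ travels from $o_m$ to $d_m\ne o_m$, and we put $b_m(v)=1_{v=o_m}-1_{v=d_m}$. For a flow $f:\mathcal E\to\mathbb R_{\ge0}$, let $\partial f(v)$ be the outflow minus the inflow at $v$.

Besides polynomial-time linear programming, we use two facts from [9].

- **(F1)** A flow can be decomposed in polynomial time into weighted cycles and weighted simple paths from supply nodes to demand nodes. The weights can be taken integral if the flow is integral.
- **(F2)** A feasible single-commodity minimum-cost flow problem with integer supplies and finite integer capacities has an integral optimum, computable in polynomial time.

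### C. Congestion-free routing and rebalancing

The problem asks for integral customer flows $f_m\ge0$ and an integral rebalancing flow $f_{\rm R}\ge0$ that solve

$$
\min\sum_{m,e}t_ef_m(e)\quad\text{subject to}\quad \partial f_m=b_m,\quad \partial f_{\rm R}=-\sum_m b_m,\quad f_{\rm R}+\sum_m f_m\le c. \tag{1}
$$

Throughout, we assume that the LP relaxation of (1) is feasible, as the algorithm requires.

## III. The Randomized Routing Algorithm

### A. Steps One to Three: Customer Routes

The algorithm of [1] starts as follows.

1. Solve the LP relaxation of (1), and put $\mu_e=\sum_m f_m(e)$.
2. Decompose each $f_m$ by (F1). No cycle occurs, since deleting it would lower the cost. The path weights of each customer sum to one.
3. Independently for each $m$, draw a path $P_m$ with these weights as probabilities.

In [1], customers with a common origin are bundled to shrink the LP. The paths with given endpoints are then shared among the customers with those endpoints, say equally. In either version, the $P_m$ are independent simple paths, and the customer loads $X_e=\sum_m1_{e\in P_m}$ satisfy

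$$
\partial X=\sum_m b_m,\qquad \mathbb E[X_e]=\mu_e\le c_e .
$$

### B. Steps Four and Five: Rebalancing Routes

4. Find an integral flow $Y\ge0$ that minimizes $\sum_e t_eY_e$ subject to
$$
\partial(X+Y)=0,\qquad X_e+Y_e\le\max(c_e,X_e,X_{\bar e})\quad\text{for all }e. \tag{2}
$$
5. Decompose $Y$ into routes for empty vehicles by (F1). Minimality again excludes cycles.

*Lemma 3.1 (Feasibility of rebalancing):* For every outcome of the sampling, (2) has a nonnegative integral solution.

*Proof:* Take $Y_e=\max(X_e,X_{\bar e})-X_e$. The total load $\max(X_e,X_{\bar e})$ obeys the bound in (2). It is equal on opposite links, so inflow equals outflow at every node. ∎

The algorithm may return a cheaper flow than this one. The analysis below holds for every $Y\ge0$ that satisfies (2).

### C. Complexity and Performance

*1) Complexity:*

*Theorem 3.2 (Complexity):* The algorithm returns integral customer and rebalancing routes in polynomial time.

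*Proof:* It solves one LP, performs at most $N+1$ decompositions and $N$ draws, and solves one minimum-cost flow problem. By Lemma 3.1, (F2) applies to that problem. ∎

*2) Performance:* When a link $e$ is fixed, we abbreviate

$$
X=X_e,\quad X'=X_{\bar e},\quad Y=Y_e,\quad \mu=\mu_e,\quad \nu=\mu_{\bar e},\quad c=c_e,\quad \tau=\tau_e .
$$

Symmetry gives $\mu,\nu\le c$. For integers $k\ge0$, define

$$
Q_k(\mu)=\prod_{j=1}^{k}\min(1,\mu/j),
$$

which is nondecreasing in $\mu$. The idea of the next lemma is that a customer on $e$ meets only the other customers' traffic, and adds one vehicle to it.

*Lemma 3.3 (Leaving out one customer):* If $g$ is nondecreasing in both arguments, then

$$
\mathbb E[X\,g(X,X')]\le\mu\,\mathbb E[g(X+1,X')]. \tag{3}
$$

Consequently, $\mathbb P(X\ge k)\le Q_k(\mu)$ for every integer $k\ge0$.

*Proof:* Let $X_{-m}\le X$ and $X'_{-m}\le X'$ be the two loads without customer $m$. This pair is independent of $P_m$. If the simple path $P_m$ uses $e$, it avoids $\bar e$, so $(X,X')=(X_{-m}+1,X'_{-m})$. Hence

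$$
\mathbb E[1_{e\in P_m}\,g(X,X')]=\mathbb P(e\in P_m)\,\mathbb E[g(X_{-m}+1,X'_{-m})]\le\mathbb P(e\in P_m)\,\mathbb E[g(X+1,X')].
$$

Summing over $m$ gives (3). For $k\ge1$, the choice $g(x,x')=1_{x\ge k}$ yields

$$
k\,\mathbb P(X\ge k)\le\mathbb E[X1_{X\ge k}]\le\mu\,\mathbb P(X\ge k-1).
$$

Since also $\mathbb P(X\ge k)\le\mathbb P(X\ge k-1)$, the tail bound follows by induction. ∎

*Theorem 3.4 (Capacity violations; [1, Theorem 3.3]):* Let $\alpha\in(0,1]$. Suppose that every link has $c_e>0$ and $\delta_e:=\sqrt{3\ln(|\mathcal E|/\alpha)/c_e}\le1$. Then, with probability at least $1-\alpha$,

$$
X_e+Y_e\le(1+\delta_e)c_e\quad\text{for all }e\in\mathcal E .
$$

*Proof:* Fix $e$ and let $n=\lceil\delta_ec\rceil\le c$. We use Lemma 3.3, the inequality $1+z\ge2^z$ on $[0,1]$, and $\ln2>2/3$:

$$
\mathbb P\big(X>(1+\delta_e)c\big)\le Q_{c+n}(c)=\prod_{i=1}^n\frac1{1+i/c}\le2^{-n^2/(2c)}\le\exp(-c\delta_e^2/3)=\frac{\alpha}{|\mathcal E|}.
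$$

So, with probability at least $1-\alpha$, every link has $X_e\le(1+\delta_e)c_e$. Opposite links have the same threshold, so (2) extends the bound to $X_e+Y_e$. ∎

For the second guarantee, put $\gamma_k=\tau(k)-\tau(k-1)\ge0$ and define

$$
B_e=\frac1{\tau(\mu)}\Big(\tau(c)+\sum_{k=c+1}^{N}\gamma_k\big(Q_{k-1}(\mu)+Q_k(\nu)\big)\Big). \tag{4}
$$

*Theorem 3.5 (Approximation factor; [1, Lemma 3.6 and Theorem 3.7]):* For any positive nondecreasing delay functions, every link satisfies

$$
\mathbb E[X_e\,\tau_e(X_e+Y_e)]\le B_e\,\mu_e\tau_e(\mu_e).
$$

Hence the ratio of the expected customer travel time to that of the LP solution obeys

$$
\frac{\mathbb E\big[\sum_eX_e\,\tau_e(X_e+Y_e)\big]}{\sum_e\mu_e\tau_e(\mu_e)}\le\frac{\sum_eB_e\,\mu_e\tau_e(\mu_e)}{\sum_e\mu_e\tau_e(\mu_e)}. \tag{5}
$$

*Proof:* By (2), telescoping, and $X,X'\le N$,

$$
\tau(X+Y)\le\tau(\max(c,X,X'))\le\tau(c)+\sum_{k=c+1}^{N}\gamma_k\big(1_{X\ge k}+1_{X'\ge k}\big). \tag{6}
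$$

Apply (3) with the right-hand side as $g(X,X')$:

$$
\mathbb E[X\tau(X+Y)]\le\mu\Big(\tau(c)+\sum_{k=c+1}^{N}\gamma_k\big(\mathbb P(X\ge k-1)+\mathbb P(X'\ge k)\big)\Big).
$$

By the tail bound of Lemma 3.3 on $e$ and on $\bar e$, this is at most $B_e\,\mu\tau(\mu)$. Summing over the links gives (5). ∎

This completes the proof of the main result. We add three remarks.

First, the hypothesis of Theorem 3.4 is exactly the range $\alpha\in[\underline\alpha,1]$ of [1]. The ratio in (5) is the one bounded in [1, Theorem 3.7]. It is phrased there as a ratio of vehicle counts and, as in the lemma it is summed from, concerns customer-carrying vehicles.

Second, (4) is a finite sum, so it can be evaluated for every delay function. Replacing $\nu$ by $c$ and $N$ by $\infty$ can only increase it. The resulting factor depends only on the link's congestion model $(\tau,c)$ and its LP load $\mu$, which is the form stated in [1, Lemma 3.6]. The series converges whenever $\tau$ grows at most exponentially. Like the expectations used in [1], it can diverge for faster growth.

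Third, for the BPR function, $\gamma_k\le0.6\,t_ek^3/c^4$. The proof of Theorem 3.4 shows that $Q_{c+n}(c)\le\exp(-n^2/(3c))$ for $n\le c$, and each later factor of the product is at most $1/2$. The sum in (4) is therefore $O(t_e/\sqrt c)$, and

$$
B_e\le\frac{1.15}{1+0.15(\mu/c)^4}+O(c^{-1/2})
$$

with an absolute constant.

## IV. Comparison with the Original Factor

### A. The proposed formula

For $\mu>0$, let $W_\mu\ge\mu$ be the random variable whose tail is the Chernoff bound,

$$
\mathbb P(W_\mu\ge w)=\exp(w-\mu)(\mu/w)^w\qquad(w\ge\mu),
$$

and let $W_0=0$. Fix a link with $\mu>0$. The quantities constructed in [1, Lemmas 3.4 and 3.5] are, for this link's delay function,

$$
U=\frac{\mathbb E[W_\mu\tau(W_\mu)]}{\mu\tau(\mu)},\qquad V=\frac{\mathbb E[\tau(W_\nu)]}{\tau(\nu)}.
$$

Both lie in $[1,\infty]$. The sketch of [1, Lemma 3.6] proposes the factor $\Delta\max(U,V)$, where $\Delta=\tau(c)/\tau(0)$. It evaluates $V$ with $\tau_{\bar e}$, whereas we use $\tau_e$. The two values agree when these functions are proportional, as they are in the BPR model. Section IV-B shows why the change is needed in general.

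The sketch takes a maximum over its cases. Those cases are events, and their contributions to an expectation add, so the maximum needs a further argument. Part (i) below compares $B_e$ with the sum, and part (ii) supplies that argument.

*Proposition 4.1 (Comparison of factors):* With $U$ and $V$ as defined above:

(i) $B_e\le\dfrac{\tau(c)}{\tau(\mu)}(U+V-1)$, even with $N=\infty$ in (4).

(ii) Theorem 3.5 remains true with $\dfrac{\tau(c)}{\tau(\mu)}\cdot\dfrac{U+V}2$ in place of $B_e$ on each link with $\mu>0$. This factor is at most $\Delta\max(U,V)$.

*Proof:* Let $r(w)=\max(\tau(w)-\tau(c),0)$. For $w\ge\mu$ we have $wr(w)\le w\tau(w)-\mu\tau(\mu)$. For $w\ge\nu$ we have $r(w)\le\tau(w)-\tau(\nu)$. Since $\tau(\mu),\tau(\nu)\le\tau(c)$,

$$
\mathbb E[W_\mu r(W_\mu)]\le\mu\tau(c)(U-1),\qquad\mathbb E[r(W_\nu)]\le\tau(c)(V-1). \tag{7}
$$

(i) For $k>c$, comparing a sum with an integral gives

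$$
Q_k(\mu)\le\exp\Big(-\int_\mu^k\ln(x/\mu)\,dx\Big)=\mathbb P(W_\mu\ge k).
$$

Likewise $Q_k(\nu)\le\mathbb P(W_\nu\ge k)$. Also $Q_{k-1}(\mu)=kQ_k(\mu)/\mu\le\mathbb E[W_\mu1_{W_\mu\ge k}]/\mu$. Insert these bounds in (4), use $\sum_{k>c}\gamma_k1_{w\ge k}\le r(w)$, and apply (7).

(ii) We use the following theorem of Hoeffding [10, Theorem 4] (see also [11, Theorem 2.1]). If $S$ is a sum of $n$ independent Bernoulli variables with $\mathbb E[S]=\mu$, and $j$ is an integer with $\mu\le j\le n$, then $\mathbb P(S>j)\le\mathbb P(\mathrm{Bin}(n,\mu/n)>j)$.

Let $k>c$ be an integer, so that $\mu\le k-1$. Pad $X$ with zero summands and let $n\to\infty$. This bounds $\mathbb P(X\ge k)$ by the Poisson tail, which we write as an integral:

$$
\mathbb P(X\ge k)\le\frac{\mu^k\exp(-\mu)}{(k-1)!}\int_0^1(1-y)^{k-1}\exp(\mu y)\,dy .
$$

We have $(1-y)\exp(y)\le\sqrt{1-y^2}$ on $[0,1]$ and $\cos\theta\le\exp(-\theta^2/2)$ on $[0,\pi/2]$. So the integral is at most

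$$
\int_0^1(1-y^2)^{(k-1)/2}dy=\int_0^{\pi/2}\cos^k\theta\,d\theta\le\sqrt{\pi/(2k)} .
$$

Stirling's bound $(k-1)!\ge\sqrt{2\pi/k}\,k^k\exp(-k)$ now gives $\mathbb P(X\ge k)\le\frac12\mathbb P(W_\mu\ge k)$.

By telescoping, $\mathbb E[\varphi(X)]\le\frac12\mathbb E[\varphi(W_\mu)]$ for every nondecreasing $\varphi$ that vanishes on $[0,c]$. The same holds for $X'$ and $W_\nu$. The right-hand side of (6) equals $\tau(c)+r(X)+r(X')$. Applying (3) to its last term, and then these comparisons and (7), we obtain

$$
\mathbb E[X\tau(X+Y)]\le\mu\tau(c)+\mathbb E[Xr(X)]+\mu\,\mathbb E[r(X')]\le\mu\tau(c)\,\frac{U+V}2 .\qquad∎
$$

### B. The choice of delay function

Join nodes $o$ and $d$ by two two-way routes, through $u$ and through $v$. All links have capacity $c\ge1$. Free-flow times are $1$ on the links at $u$ and $2$ on the links at $v$. Let $2c$ customers travel from $o$ to $d$, and one from $u$ to $o$.

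An optimal LP solution splits each of the $2c$ customers evenly between the routes, and sends the last customer along $e=(u,o)$. Then $X=\mu=1$, $\nu=c$, and $X'\sim\mathrm{Bin}(2c,1/2)$. Minimum-cost rebalancing fills the shorter return route, so $X+Y=\max(c,X')$.

Take $\tau_{\bar e}(x)=1+x/c$ and $\tau_e(x)=1+x/c+\max(x-c,0)$. The true ratio on $e$ is at least $\frac12\mathbb E[\max(X'-c,0)]$, which grows like $\sqrt c$. However, $\Delta=2$ and $U\le\mathbb E[W_1(1+2W_1)]<\infty$. If $V$ is evaluated with $\tau_{\bar e}$, then $V\le\mathbb E[W_c]/c\le\mathbb E[W_1]$. That version of the formula stays bounded, so it fails for large $c$.

## V. Conclusions and Future Work

On a symmetric network with a feasible relaxation, the guarantees of [1] follow from two observations. Equalizing the loads on opposite links rebalances the fleet. Conditioning on a customer's use of a link adds at most one vehicle to that link and none to its opposite. The second observation gives both the capacity bound and the travel time bound. The argument uses symmetry for rebalancing, and it would be useful to find a substitute for networks with one-way streets.
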